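# The cost of k-switch local optima for the minimum label spanning tree problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Brüggemann, Monnot and Woeginger observed that a $k$-switch local optimum for the Minimum Label Spanning Tree problem on $n$ vertices can be computed in $O(n^{3k+3})$ time. We show that the coefficient 3 cannot be lowered under the Strong Exponential Time Hypothesis (SETH). For fixed $k\ge2$ and $\varepsilon>0$, no algorithm finds a local optimum in $O(n^{3k-3-\varepsilon})$ time, even if it may return any local optimum and all color classes have polylogarithmic size. For recognizing a local optimum we determine the exponent exactly under SETH: it is $3k-2$ in general and $2k-1$ in planar graphs.

Small color classes do help: if they have size $o(\log n)$, a local optimum can be found in $n^{k+3+o(1)}$ time. For classes of size at most $r$, where $3\le r\le k$, the Exponential Time Hypothesis still forces an exponent of $\Omega(k\log r/\log k)$, even in planar bipartite graphs of maximum degree 3.

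**Keywords:** Graph algorithms; local search; labeled spanning trees; fine-grained complexity; lower bounds.

## 1 Introduction

An instance of the *Minimum Label Spanning Tree problem* (MinLST) is a simple connected graph $G$ with $n$ vertices and $m$ edges, each edge carrying one of $q$ colors. One asks for a spanning tree with as few colors as possible. In the special case MinLST$_r$, no color is carried by more than $r$ edges.

The problem is due to Chang & Leu [5], and Krumke & Wirth [14] gave a logarithmic approximation for it. Brüggemann, Monnot & Woeginger [4] proved that MinLST$_2$ is polynomially solvable and that MinLST$_3$ is APX-complete. They also introduced the *$k$-switch* neighborhood, in which up to $k$ colors leave a solution and up to $k$ colors enter it. They showed that for $k\ge2$ the worst case ratio of its local optima lies between $r/2$ and $(r+1)/2$. Hassin, Monnot & Segev [11] later obtained better ratios by other methods.

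We are concerned with the price of local optimality. By Observation 2.2 of [4], every instance of MinLST has a $k$-switch local optimum that can be computed in $O(n^{3k+3})$ time. This bound comes from enumeration: there are up to $n$ choices for a leaving color and up to $n^2$ for an entering one. One might hope to search the neighborhood more cleverly, or to construct some local optimum without searching neighborhoods at all.

**Results of this paper.** Under SETH, either approach can save only an additive constant in the exponent. For every fixed $k\ge2$, the optimal exponent of $n$ is then as follows.

| | Recognizing a local optimum | Finding any local optimum |
|---|---|---|
| All graphs | exactly $3k-2$ | between $3k-3$ and $3k-1$ |
| Planar graphs | exactly $2k-1$ | between $2k-2$ and $2k$ |

The upper bounds are unconditional and are proved in Section 2. Section 3 develops a construction that all our lower bounds share. Section 4 treats recognition, with color classes of size $O(\log n)$. Section 5 contains the main result, the lower bound for finding an arbitrary local optimum (Theorem 5.4), with classes of polylogarithmic size. It turns a formula into an instance with a distinguished solution. This solution is the *only* local optimum if the formula is unsatisfiable, and it is not a local optimum otherwise.

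Some growth of the color classes is necessary for the coefficient 3: classes of size $o(\log n)$ allow the exponent $k+2$ for recognition and $k+3$ for finding (Theorem 2.3). Section 6 deals with constant $r$ under the Exponential Time Hypothesis (ETH). Already for MinLST$_3$, finding a local optimum requires the exponent $\Omega(k/\log k)$. Once $r$ is at least a fixed positive power of $k$, the optimal exponent is $\Theta(k)$.

We know of no earlier running time lower bound for the $k$-switch neighborhood. The complexity of a single improving step was studied by Marx [16] and by de Berg, Buchin, Jansen & Woeginger [2] for the traveling salesman problem, and by Garvardt, Grüttemeier, Komusiewicz & Morawietz [10] for cut problems. Closest to our setting is Cygan's W[1]-hardness result for improving a given 3-set packing [7]. Ganian, Hoang, Komusiewicz & Morawietz [9] study entire improving sequences. The lower bounds in these papers prescribe a starting solution, whereas those of Sections 5 and 6 do not.

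## 2 Searching the k-switch neighborhood

For a color set $C$, let $G[C]$ consist of all vertices of $G$ and the edges with colors in $C$. We call $C$ *feasible* if $G[C]$ is connected.

**Definition 2.1** (see [4]) *An improving $k$-switch leads from a feasible set $C$ to a feasible set $C'$ with $|C'-C|<|C-C'|\le k$. A feasible set without an improving $k$-switch is a local optimum.*

Throughout, $k\ge2$ is fixed, and hidden constants may depend on it. Logarithms are binary. Our first algorithm uses recursive contraction, as in offline algorithms for dynamic spanning trees (Eppstein [8]).

**Theorem 2.2** *Given a feasible set $C$, one can find an improving $k$-switch, or conclude that none exists, in $O(q^{k-1}n^k\log n)$ time. A local optimum can be found in $O(q^{k-1}n^{k+1}\log n)$ time.*

**Proof.** Fix a spanning tree $T$ of $G[C]$. A color of $C$ that is missing from $T$ can be dropped, so assume $|C|\le n-1$. Pad $C$ with edgeless dummy colors until its size is a power of two below $2n$. Repeated halving gives $O(\log n)$ nested partitions of $C$, called *levels*, into blocks of equal size. For a block $B$, let $\tau(B)$ count the edges of $T$ with colors in $B$.

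Consider one of the $O(q^{k-1})$ sets $X$ of at most $k-1$ colors outside $C$. A *state* is a tuple $(B_1,\dots,B_k)$ of blocks of one level, with repetitions allowed. Let $S$ be their union. The *reduced graph* of the state has a vertex for each component of $G[(C\cup X)-S]$. For each color in $S$, it contains a spanning forest of the multigraph which that color forms on these vertices. It has at most $1+\sum_i\tau(B_i)$ vertices. If the blocks have size $g$, it therefore has size $O(g(1+\sum_i\tau(B_i)))$.

The reduced graph at the top level takes $O(n^2)$ time to compute. A state has $2^k$ children, obtained by selecting a half of each $B_i$. To get the reduced graph of a child, contract the colors that leave $S$ and prune each remaining color to a forest. This takes $O(g(1+\sum_i\tau(B_i)))$ time. On a level with $b$ blocks we have $gb<2n$, so the total work on the level is of order

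$$g\,\bigl(b^k+k\,b^{k-1}(n-1)\bigr)\;\le\;2n\,b^{k-2}(b+kn)\;=\;O(n^k).$$

On the bottom level, $S$ runs through all nonempty sets of at most $k$ colors of $C$. The set $(C\cup X)-S$ is feasible exactly if the reduced graph has one vertex. Hence we detect every improving switch whose entering colors are $X$.

For the second claim, start from the colors of any spanning tree and perform fewer than $n$ improvements. ■

Since $q\le n^2$, and $q\le3n$ in planar graphs, this gives all upper bounds in the table. For small color classes we need not enumerate the entering colors. We use the rank-based method of Bodlaender, Cygan, Kratsch & Nederlof [3] instead.

**Theorem 2.3** *If every color appears at most $r$ times, the two tasks of Theorem 2.2 can be solved in $O(8^{kr}n^km)$ and $O(8^{kr}n^{k+1}m)$ time, respectively.*

**Proof.** Again assume $|C|\le n-1$. Enumerate the sets $Y\subseteq C$ with $1\le|Y|\le k$. The graph $G[C-Y]$ has at most $kr+1$ components. Let $\Omega$ be the family of those unions of components that contain one fixed component, so that $|\Omega|\le2^{kr}$.

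For a color set $X$, let $v_X\in\mathbb F_2^{\Omega}$ indicate the members of $\Omega$ that no edge of $G[X]$ leaves. If $G[(C-Y)\cup X]$ has $\kappa$ components, then $v_X$ has $2^{\kappa-1}$ ones. Thus $(C-Y)\cup X$ is feasible exactly if the coordinate sum of $v_X$ is nonzero.

Let $L_j$ be the span of the vectors $v_X$ with $|X|\le j$. The vector $v_{X\cup\{c\}}$ is the coordinatewise product of $v_X$ and $v_{\{c\}}$. Hence $L_{j+1}$ is spanned by a basis of $L_j$ together with its products with the vectors $v_{\{c\}}$. Gaussian elimination therefore yields, in $O(8^{kr}m)$ time, a basis of $L_{|Y|-1}$ that consists of vectors $v_X$ with $|X|<|Y|$. The coordinate sum is linear, so it suffices to test it on this basis. The second bound follows as before. ■

## 3 From rules to edge-colored graphs

We describe solutions by the colors $Y$ that they omit from a reference solution and the colors $X$ that they add to it.

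**Definition 3.1** *A rule system consists of pairwise disjoint finite sets $U_1,\dots,U_p,W$ and a list of rules. The sets $U_i$ are nonempty and are called groups; their union is $U$. A rule has the form*

$$F_1,\dots,F_s\;\Rightarrow\;Z\qquad(s\ge1),$$

*where each premise $F_j$ is a nonempty subset of some group, and the conclusion $Z$ is a subset of $W$. Every element of $W$ lies in some conclusion.*

*A pair $(X,Y)$ with $X\subseteq W$ and $Y\subseteq U$ violates the rule if $Y$ meets all its premises and $X\cap Z=\emptyset$. The pair is admissible if it violates no rule and $Y$ contains at most one element of each group.*

Enlarging $X$ or shrinking $Y$ never creates a violation, and every pair $(X,\emptyset)$ is admissible. The *frequency* of $x\in W$ is the number of conclusions containing $x$. The frequency of $y\in U$ is one plus the number of premises containing $y$. Both are counted with multiplicity. Let $e_U$ and $e_W$ be the sums of the frequencies over $U$ and over $W$, and let $\mu$ be the number of rules.

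**Lemma 3.2** *A rule system can be converted, in time linear in the output, into a MinLST instance with color set $U\cup W\cup K$ whose feasible sets are exactly*

$$C(X,Y)\;=\;K\cup(U-Y)\cup X\qquad\text{for admissible }(X,Y).$$

*Each color in $K$ appears at most three times, and each other color appears as often as its frequency. Moreover $n\ge|U|$, and we may require either one of the following:*

*(a) the graph is planar and bipartite, its maximum degree is 3, and $n=O(e_U+e_W)$;*

*(b) $n=O\bigl(e_U+\mu\lceil\sqrt{|W|}\,\rceil\bigr)$.*

**Proof.** We first build a planar multigraph $H$ from gadgets that share only a root $\rho$.

- For each group, take a cycle through $\rho$ with one edge of each color in the group.
- For each rule $R$, take a new vertex $t_R$. For each premise $F$, join $\rho$ to $t_R$ by a separate path with one edge of each color in $F$. For each color in the conclusion, add a *direct edge* $[\rho,t_R]$ of that color.

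Now keep only the colors in $(U-Y)\cup X$. The cycles stay connected exactly if $Y$ has at most one element in each group. In that case every path loses at most one edge, so each of its vertices still reaches $\rho$ or $t_R$. The gadget of $R$ is then connected exactly if one of its paths is intact or one of its direct edges is present, that is, if $R$ is not violated. So $H$ has the desired feasible sets, with $K=\emptyset$.

For (a), fix a plane embedding of $H$. Replace each vertex of degree $d$ by a path of $d$ copies, and hand the incident edge ends to the copies in their cyclic order. Then subdivide every edge once, and attach a new leaf to each subdivision vertex. Every edge has now become a claw $K_{1,3}$. Give each claw a new color of its own. If the claw comes from an edge of $H$, however, one half of that edge keeps its old color.

The result is simple and planar with maximum degree 3, and the claw centers form one side of a bipartition. Let $K$ be the set of new colors. The leaves force $K$ into every feasible set, and contracting the edges with colors in $K$ gives back $H$. This proves (a).

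For (b), apply the same transformation to $H$ without its direct edges. This gives $O(e_U)$ vertices. Put $\sigma=\lceil\sqrt{|W|}\,\rceil$. For each rule $R$, attach $\sigma$ pendant paths of length two to a copy of $\rho$, and another $\sigma$ to a copy of $t_R$. Each of these paths gets a new color in $K$, which its leaf forces. The middle vertices of the two families form $\sigma^2\ge|W|$ pairs, and we place the direct edges of $R$ on distinct pairs. The graph is simple, and contracting the colors in $K$ again gives $H$. ■

We write $C_0=C(\emptyset,\emptyset)$. Note that $|C(X,Y)|=|C_0|+|X|-|Y|$.

**Observation 3.3** *If $(X,Y)$ is admissible, $|Y|\le k-1$ and $|X|>|Y|$, then $C(X,Y)$ is not a local optimum.*

**Proof.** Put back all colors of $Y$ and drop $|Y|+1$ colors of $X$. ■

## 4 Recognizing a local optimum

By the Sparsification Lemma [13], SETH [12] can be stated as follows. For every $\eta>0$ there are constants $w$ and $c$ such that no $O(2^{(1-\eta)N})$ time algorithm decides satisfiability of CNF formulas with $N$ variables, at most $cN$ clauses, and at most $w$ literals per clause. We call these formulas *sparse*, and let hidden constants depend on $w$ and $c$. We always discard clauses that contain a variable together with its negation.

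The next proof uses the split-and-list technique of Williams [20] and Pătraşcu & Williams [18].

**Theorem 4.1** *Assume SETH, and let $k\ge2$ and $\varepsilon>0$. There is a constant $\gamma$ such that, for instances in which every color appears at most $\gamma\log n$ times, no algorithm decides in $O(n^{3k-2-\varepsilon})$ time whether a given feasible set is a $k$-switch local optimum. For planar bipartite graphs of maximum degree 3, the same holds with $O(n^{2k-1-\varepsilon})$.*

**Proof.** Assume $\varepsilon\le1$. Put $\alpha=2$ in the general case and $\alpha=1$ in the planar case, and let $e=k+\alpha(k-1)$. Choose $w$ and $c$ for some $\eta<\varepsilon/e$, and consider a sparse formula $\Phi$. After adding dummy variables we have $N=e\ell$ for an integer $\ell$.

Split the variables into $k$ short blocks of size $\ell$ and $k-1$ long blocks of size $\alpha\ell$. Let $U_i$ be the set of assignments to the $i$th short block. Let $W_j$ be the set of assignments to the $j$th long block, and put $W=\bigcup_jW_j$. We use two kinds of rules.

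- For all $i$ and $j$, there is the rule $U_i\Rightarrow W_j$.
- For each clause, there is a rule $F_1,\dots,F_k\Rightarrow Z$. Here $F_i$ consists of the elements of $U_i$ that make no literal of the clause true, and $Z$ consists of the elements of $W$ that make some literal true.

A satisfying assignment gives an admissible pair with $|X|=k-1$ and $|Y|=k$, and hence an improving $k$-switch for $C_0$. Conversely, let $(X,Y)$ be admissible with $|X|<|Y|$. Since $Y\ne\emptyset$, the set $X$ meets every $W_j$. Since $|Y|\le k$, the pair then selects exactly one assignment for each block. By the clause rules, these assignments satisfy $\Phi$. So $C_0$ is a local optimum exactly if $\Phi$ is unsatisfiable.

There are $O(\ell)$ rules, and all frequencies are $O(\ell)$. Apply Lemma 3.2(b) if $\alpha=2$ and Lemma 3.2(a) if $\alpha=1$. In both cases $2^\ell\le n=O(\ell2^\ell)$, so every color appears $O(\log n)$ times. The construction takes $2^{\alpha\ell}\ell^{O(1)}$ time, and $\alpha\le e-1$. An $O(n^{e-\varepsilon})$ algorithm would thus decide $\Phi$ in $2^{(1-\varepsilon/e)N}N^{O(1)}$ time, a contradiction. ■

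For $k\ge3$, Theorem 2.3 shows that the bound $3k-2$ fails if $\gamma\log n$ is replaced by $o(\log n)$.

## 5 Finding an arbitrary local optimum

The instances of Section 4 can have local optima that say nothing about $\Phi$. If $Y$ skips one group, all clause rules are inactive, and we get solutions with $|X|=|Y|=k-1$. If $X$ contains two assignments to the same block, we may get solutions with $|X|=|Y|=k$. Both kinds are as good as $C_0$, and they may be too far from every better solution. We remove the first kind with a parity block and the second kind by hashing.

Let $\alpha\in\{1,2\}$, and let $\Phi$ be a sparse formula with $N=(1+\alpha)(k-1)\ell$ variables. Split them into short blocks $y_1,\dots,y_{k-1}$ of size $\ell$ and long blocks $x_1,\dots,x_{k-1}$ of size $\alpha\ell$. Introduce a further short block $y_k$.

Put $\Phi_k=\Phi$. For $i<k$, obtain $\Phi_i$ from $\Phi$ by substituting for $y_i$ the bitwise sum modulo 2 of the other $k-1$ short blocks. Each clause becomes a condition on at most $wk$ variables, which we write as at most $2^{wk}$ clauses. These formulas have the following properties.

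- $\Phi_i$ has $O(\ell)$ clauses and does not involve $y_i$.
- If some $\Phi_i$ is satisfiable, then so is $\Phi$.
- A satisfying assignment of $\Phi$, extended by $y_k=y_1\oplus\dots\oplus y_{k-1}$, satisfies all $\Phi_i$.

Let $U_1,\dots,U_k$ and $W_1,\dots,W_{k-1}$ again be the sets of assignments to the blocks, and put $W=\bigcup_jW_j$. The *basic rules* are these.

**(R1)** For all $i$ and $j$, there is the rule $U_i\Rightarrow W_j$.

**(R2)** For each $i$ and each clause of $\Phi_i$, there is a rule with $k-1$ premises. For every $a\ne i$, one premise consists of the elements of $U_a$ that make no literal of the clause true. The conclusion consists of the elements of $W$ that make some literal true.

Next, encode the elements of $W$ by distinct bit strings of a common length $O(\ell)$. Let $\mathcal H$ be the family of all maps $h:W\to\{1,\dots,k+1\}$ that depend on at most $k$ bit positions. Then $|\mathcal H|=O(\ell^k)$. Every set of at most $k+1$ elements is mapped injectively by some $h\in\mathcal H$. Indeed, as long as two of its strings agree on the positions chosen so far, we add a position where they differ. Each step increases the number of distinct projections, so $k$ steps suffice.

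Let $\mathcal P$ be the family of two-element subsets of $\{1,\dots,k+1\}$, and write $Z(R)$ for the conclusion of a rule $R$. The remaining rules are products of basic rules, in the spirit of Lin's gap construction for set cover [15].

**(R3)** For each $h\in\mathcal H$ and each family $(R_P)_{P\in\mathcal P}$ of basic rules, there is one rule. Its premises are $U_1,\dots,U_k$ together with all premises of all the $R_P$. Its conclusion is

$$\bigcup_{P\in\mathcal P}\bigl(Z(R_P)-h^{-1}(P)\bigr).$$

**Lemma 5.1** *Suppose that $Y$ meets all $k$ groups. Then $(X,Y)$ violates no rule in (R3) if and only if for every $h\in\mathcal H$ there is a $P\in\mathcal P$ such that $(X-h^{-1}(P),Y)$ violates no basic rule.*

**Proof.** The pair $(X,Y)$ violates the rule for $h$ and $(R_P)_{P\in\mathcal P}$ exactly if, for every $P$, the pair $(X-h^{-1}(P),Y)$ violates $R_P$. The rules $R_P$ can be chosen independently. Hence some rule belonging to $h$ is violated exactly if each of the pairs $(X-h^{-1}(P),Y)$ violates some basic rule. ■

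**Lemma 5.2** *If $\Phi$ is satisfiable, then $C_0$ is not a local optimum.*

**Proof.** Take an assignment that satisfies all $\Phi_i$. Let $Y$ consist of its $k$ short blocks and $X$ of its $k-1$ long blocks. The pair $(X,Y)$ violates no basic rule. Every $h\in\mathcal H$ omits at least two values on $X$, so $X-h^{-1}(P)=X$ for some $P$. By Lemma 5.1 the pair is admissible, and an improving $k$-switch leads from $C_0$ to $C(X,Y)$. ■

**Lemma 5.3** *If $\Phi$ is unsatisfiable, then $C_0$ is the only local optimum.*

**Proof.** We first prove the following claim for sets $Y$ with at most one element per group:

$$\text{if }|Y|\ge k-1\text{ and }(X,Y)\text{ violates no basic rule, then }|X|\ge k.\tag{1}$$

By (R1), $X$ meets every $W_j$. If $|X|=k-1$, it therefore selects exactly one assignment for each long block. Choose $i$ such that $Y$ meets all groups $U_a$ with $a\ne i$. By (R2), the assignments selected for the blocks other than $y_i$ satisfy $\Phi_i$. This is impossible, and (1) follows.

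Now let $(X,Y)\ne(\emptyset,\emptyset)$ be admissible. We show that $C(X,Y)$ can be improved.

*Case 1: $|Y|\le k-1$.* If $Y=\emptyset$, then $X\neq\emptyset$. If $1\le|Y|\le k-2$, then $|X|\ge k-1$ by (R1). If $|Y|=k-1$, then $|X|\ge k$ by (1). So $|X|>|Y|$ in every case, and Observation 3.3 applies.

*Case 2: $|Y|=k$.* Choose $h\in\mathcal H$ that is injective on some $\min\{|X|,k+1\}$ elements of $X$. By Lemma 5.1 there is a $P$ such that $(X',Y)$ violates no basic rule, where $X'=X-h^{-1}(P)$.

If $|X|\le k+1$, then $h$ maps $X'$ injectively to the $k-1$ values outside $P$. This contradicts (1). Hence $|X|>k+1$, and $h$ takes all $k+1$ values on $X$. In particular, $X-X'$ contains two distinct elements $x$ and $x'$.

Pick any $y\in Y$, and consider the pair $(X-\{x,x'\},\,Y-\{y\})$. It violates no basic rule, because its first set contains $X'$ and its second set is contained in $Y$. It violates no rule in (R3), because its second set misses a group. So it is admissible. Dropping $x$ and $x'$ and putting back $y$ is an improving 2-switch.

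Thus no feasible set other than $C_0$ is a local optimum. Since local optima exist, $C_0$ is one. ■

**Theorem 5.4** *Assume SETH, and let $k\ge2$ and $\varepsilon>0$. No algorithm computes a $k$-switch local optimum for MinLST in $O(n^{3k-3-\varepsilon})$ time, even if every color appears at most $(\log n)^{2k^2}$ times. For planar bipartite graphs of maximum degree 3, the same holds with $O(n^{2k-2-\varepsilon})$.*

**Proof.** Assume $\varepsilon\le1$. Use $\alpha=2$ and Lemma 3.2(b) in the general case, and $\alpha=1$ and Lemma 3.2(a) in the planar case. Put $e=(1+\alpha)(k-1)$, and choose $w$ and $c$ for some $\eta<\varepsilon/e$. Pad a given sparse formula $\Phi$ so that $N=e\ell$, and build the rule system above.

There are $O(\ell)$ basic rules. The total number of rules is therefore

$$O\bigl(\ell^k\cdot\ell^{\binom{k+1}{2}}\bigr)\;=\;O\bigl(\ell^{k(k+3)/2}\bigr).$$

Every rule has $O(1)$ premises, so the same bound holds for the frequencies. It follows that $2^\ell\le n\le2^\ell\ell^{O(1)}$, and that for large $\ell$ every color appears at most $(\log n)^{2k^2}$ times. The construction takes $2^{\alpha\ell}\ell^{O(1)}$ time, where $\alpha\le e-1$.

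Compute any local optimum. By Lemmas 5.2 and 5.3, it equals $C_0$ exactly if $\Phi$ is unsatisfiable. An $O(n^{e-\varepsilon})$ algorithm would therefore decide $\Phi$ in $2^{(1-\varepsilon/e)N}N^{O(1)}$ time, a contradiction. ■

## 6 Color classes of constant size

For MinLST$_2$, even a global optimum can be found in polynomial time [4]. We show that under ETH, from $r=3$ on, the exponent for finding a local optimum must grow with $k$. By [13], ETH provides a constant $\beta>0$ such that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in $O(2^{\beta M})$ time.

We embed a formula into a fixed network, as in the work of Marx [17], Alon & Marx [1], and Curticapean, Döring, Neuen & Wang [6]. The routing uses Valiant's idea of random destinations [19]. The additional task is to make every local optimum globally optimal.

**Theorem 6.1** *Assume ETH. There are constants $\delta>0$ and $k_0$ such that the following holds for all fixed $k\ge k_0$ and $3\le r\le k$. No algorithm computes a $k$-switch local optimum for MinLST$_r$ in $O(n^{\delta k\log r/\log k})$ time, even in planar bipartite graphs of maximum degree 3.*

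**Proof.** Let $k\ge12$, and choose $p=2^g$ with $k/12<p\le k/6$. Put $d=1$ if $r=3$, and $d=\min\{g,\lfloor\log(r-2)\rfloor\}$ otherwise. Let $t=\lceil g/d\rceil$. Either $d=g$ or $d\ge(\log r)/3$, and so $t\le4\log k/\log r$.

*The network.* Take two vertices $a^-$ and $a^+$ for each word $a\in\{0,1\}^g$, and join them. Also join $a^+$ to $b^-$ whenever $b$ arises from $a$ by deleting the first $d$ bits and appending $d$ bits. This gives a connected, $(2^d+1)$-regular, bipartite multigraph. From it we derive a bipartite multigraph $Q$ with sides $Q_U$ and $Q_W$.

- If $r=3$, subdivide every edge. The $3p$ new vertices form $Q_U$, and the $2p$ old vertices form $Q_W$.
- If $r\ge4$, let $Q_W$ consist of the vertices $a^+$. Let $Q_U$ consist of the vertices $a^-$ and one extra vertex, which is joined to a single vertex of $Q_W$.

The degrees are at most $r-1$ in $Q_U$ and at most $r$ in $Q_W$, and $|Q_U|\le k/2$. Writing $\Gamma(I)$ for the set of neighbors of $I$, we have

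$$|I|-|\Gamma(I)|\;<\;|Q_U|-|Q_W|\qquad\text{for all }I\subsetneq Q_U.\tag{2}$$

For $r=3$ this follows from $|\Gamma(I)|\ge2|I|/3$. For $r\ge4$ the right side is 1. By regularity and connectivity, a set of vertices $a^-$ has at least as many neighbors as elements, and strictly more unless it is empty or contains all $a^-$. The extra vertex alone has one neighbor. This gives (2).

*The routing.* Let $\Phi$ be a 3-CNF formula with $M$ clauses. Distribute the clauses over the words, at most $\lceil M/p\rceil$ per word. A word *hosts* the variables of its clauses.

Give each variable $z$ an address $b(z)\in\{0,1\}^{td}$. For every host $a$ of $z$, consider the $t+1$ substrings of length $g$ of the concatenation $a\,b(z)$ at offsets $0,d,\dots,td$. For each such substring $u$, put $z$ into the sets $S(u^-)$ and $S(u^+)$. For a subdivision vertex $v$, let $S(v)$ be the intersection of the sets of its two neighbors. The extra vertex gets the empty set.

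The substrings trace a walk that starts at $a$. Since $td\ge g$, its last word depends only on $b(z)$. Hence the vertices $v$ with $z\in S(v)$ induce a connected subgraph of $Q$.

If $a$ and $b$ are independent and uniformly random, then each substring of length $g$ of $ab$ is uniformly random. Every word hosts at most $3\lceil M/p\rceil$ variables. With random addresses, the expected size of each $S(u^\pm)$ is therefore at most $3(t+1)\lceil M/p\rceil$.

To choose the addresses deterministically, sort the variables into at most $2^p$ classes according to their sets of hosts. Within each class, hand out the $2^{td}$ addresses cyclically. Each $|S(u^\pm)|$ then exceeds its expectation under random addresses by at most the constant $2^{p+td}$. Thus

$$|S(v)|\;\le\;6tM/p+O(1)\qquad\text{for all vertices }v\text{ of }Q.\tag{3}$$

*The rules.* For $u\in Q_U$, let the group $U_u$ consist of all assignments to $S(u)$. For $v\in Q_W$, let $W_v$ consist of all assignments to $S(v)$, where for $v=a^+$ we keep only those that satisfy the clauses of $a$. We regard all these sets as disjoint, and put $W=\bigcup_vW_v$. For each edge $uv$ of $Q$ with $u\in Q_U$, and each assignment $\pi$ to $S(u)\cap S(v)$, introduce the rule

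$$\{y\in U_u: y\text{ extends }\pi\}\;\Rightarrow\;\{x\in W_v: x\text{ extends }\pi\}.$$

By the degree bounds, all frequencies are at most $r$. By (3), Lemma 3.2(a) yields an instance of MinLST$_r$ with $n=O(2^{6tM/p})$, in time $2^{6tM/p}M^{O(1)}$.

*The global optima.* Let $(X,Y)$ be admissible, and let $I$ be the set of those $u$ for which $Y$ meets $U_u$. Then $X$ meets $W_v$ for all $v\in\Gamma(I)$. By (2), and since $\Gamma(Q_U)=Q_W$,

$$|Y|-|X|\;\le\;|I|-|\Gamma(I)|\;\le\;|Q_U|-|Q_W|.$$

If equality holds throughout, the pair selects exactly one assignment at every vertex of $Q$. The rules make adjacent assignments agree. Since every variable occupies a connected subgraph, the assignments combine into one that satisfies $\Phi$. Conversely, the restrictions of a satisfying assignment form an admissible pair that attains equality. So the optimal objective value tells us whether $\Phi$ is satisfiable.

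*The local optima.* Let $C(X,Y)$ be a local optimum and $C(X^*,Y^*)$ a global optimum. We have $|Y|\le|Q_U|\le k/2$, so Observation 3.3 gives $|X|\le|Y|\le k/2$. The same holds for $X^*$ and $Y^*$. The move from the first set to the second removes only colors in $X\cup Y^*$ and adds only colors in $X^*\cup Y$. Each of these sets has at most $k$ elements. Hence every local optimum is a global optimum.

Finally, put $\delta=\beta/300$ and $e=\delta k\log r/\log k$. Choose $k_0\ge12$ so that $e\ge1$ for all $k\ge k_0$ and $r\ge3$. An $O(n^e)$ algorithm for finding a local optimum would decide $\Phi$ in time

$$2^{6teM/p}M^{O(1)}\;\le\;2^{288\delta M}M^{O(1)},$$

contrary to the choice of $\beta$. ■

Together with Theorem 2.3, this shows under ETH that the optimal exponent for MinLST$_r$ is $\Theta(k)$ whenever $r\ge k^{\theta}$ for a fixed $\theta>0$. We leave open its order of growth for $r=3$, and its exact position between $3k-3$ and $3k-1$ for unrestricted color classes.
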